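\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}_N}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\oP}{o_{\P}(1)}

\title{\bf The cost of erasing a spike:\\ sharp limits of robust detection in the spiked Wigner model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an adversary must perturb a spiked Wigner matrix in order to turn it into pure noise. For every bounded centered i.i.d.\ prior, every signal-to-noise ratio, and every Schatten norm from the Frobenius norm to the operator norm, we prove that the Wasserstein distance between the planted and null models converges, and we give a Parisi-type formula for the limit. This yields the sharp threshold for detection under adversarial perturbations. The threshold is attained by a scan test which knows neither the prior nor the signal strength. In operator norm and for symmetric priors, it is also the threshold for estimating the spike. The limiting distance is positive exactly above the reconstruction threshold, where it strictly exceeds the spectral gap, and its expansion at high signal strength contains the ground state energy of the Sherrington--Kirkpatrick model. The proofs rest on a general fact: optimal transport from a Gaussian mixture to a Gaussian, under a convex cost, has a convex potential and obeys a maximum principle.
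\end{abstract}

\section{Introduction}

A low-rank matrix observed in noise has been the standard model for high-dimensional principal component analysis since \cite{johnstone}. Its spectrum is well understood. Above a \emph{spectral threshold} an eigenvalue leaves the bulk, and its eigenvector correlates with the spike \cite{bbp,bgn}. For a uniformly distributed spike this is also the threshold for detection \cite{omh}. For a spike with independent coordinates, detection can become possible earlier \cite{lkz,banks,perry}. El Alaoui, Krzakala and Jordan \cite{ekj} located this transition in the Wigner case. They showed that the planted and null models are contiguous below the \emph{reconstruction threshold} $\lambda_c$ of \cite{lkz,barbier,lm} and orthogonal above it, and they computed the limiting total variation and Kullback--Leibler distances below $\lambda_c$. See \cite{chl,nw} for recent work on other noise laws and on efficient tests.

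These results assume that the matrix is observed exactly. Total variation does not tell us \emph{how far apart} two orthogonal models are, so it does not say how large an error in the data a test can survive. We study this question in the spiked Wigner model
\begin{equation}\label{model}
Y=\frac{\sqrt\lambda}{N}\,x^*x^{*\top}+W .
\end{equation}
Here $W$ is symmetric with independent entries $W_{ij}\sim\normal(0,(1+\delta_{ij})/N)$ for $i\le j$. The coordinates of $x^*$ are i.i.d.\ from a prior $P_{\mathtt x}$ with mean zero, variance one and support in $[-\kappa,\kappa]$. An adversary looks at $Y$ and adds to it any symmetric matrix of norm at most $\epsilon$. We must decide from the result whether $\lambda=0$.

For tests based on the spectrum the answer is classical. They survive as long as $2\epsilon$ is less than the gap between the outlier and the bulk, which is $\sqrt\lambda+1/\sqrt\lambda-2$ for $\lambda>1$. With a product prior the eigenvectors are informative too, and the adversary must disguise them. Subtracting a multiple of $x^*x^{*\top}$ is one way, but it is wasteful. Pure noise already contains many structured vectors with a large quadratic form, and the adversary need only make the spike resemble one of these.

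Our contribution is to solve this problem. We identify a \emph{gap} $\Gamma_p(\lambda)$, for each Schatten exponent $p\in[2,\infty]$, which is the limiting Wasserstein distance between the planted and null models. Strong detection is possible if $2\epsilon<\Gamma_p(\lambda)$, and no test beats a random guess if $2\epsilon>\Gamma_p(\lambda)$. The threshold of \cite{ekj} is the point where the gap opens. In operator norm and for symmetric priors, we show that detection and estimation still break down together. Unlike the uncorrupted problem, this one involves replica symmetry breaking: the formula for $\Gamma_p$ is built from ground state energies of spin glasses.

Section~\ref{s:setup} defines the gap and Section~\ref{s:main} states the main results. Section~\ref{s:convex} proves the transport theorem on which they rest. Sections~\ref{s:distance}, \ref{s:estimation} and~\ref{s:bounds} contain the remaining proofs, except for the computation of the ground state energies, which is in the Appendix.

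\section{The $\RS$ formula, ground states and the gap}\label{s:setup}

\subsection{Notation}
Let $\P_\lambda$ be the law of $Y$, and put $\theta=\sqrt\lambda$ and $\Lambda=\theta\kappa^2$. The space $\Sym$ of symmetric matrices carries the inner product $A\cdot B=\tr(AB)$. The Schatten norm $\|A\|_p$ is the $\ell_p$ norm of the singular values, and $1/p+1/p'=1$. Thus $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the operator norm. Constants $K$ do not depend on $N$.

The measure $\P_0$ is Gaussian with covariance $(2/N)\mathrm{Id}$. Hence if $h$ is $\ell$-Lipschitz for $\|\cdot\|_2$,
\begin{equation}\label{conc}
\Pr\big(|h(W)-\E h(W)|\ge t\big)\le 2e^{-Nt^2/(4\ell^2)} .
\end{equation}
We also use that $\|W\|_\infty\to2$ in $L^1$.

For $B\in\Sym$ and a permutation $\pi$, let $B^\pi=(B_{\pi(i)\pi(j)})$. The \emph{scan statistic} of $B$ and its null mean are
\[
M_B(y)=\max_\pi B^\pi\cdot y,\qquad m(B)=\E M_B(W).
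\]
For $u=(u_1,\dots,u_N)\in(\R^k)^N$, let $B_u$ be the positive semidefinite matrix with entries $u_i\cdot u_j/N$.

\subsection{The $\RS$ formula and the reconstruction threshold}
Let $\psi(r)$ be the KL divergence of the law of $\sqrt r X+z$ from that of $z$, where $X\sim P_{\mathtt x}$ and $z\sim\normal(0,1)$ are independent. It is known \cite{barbier,lm} that
\[
\frac1N D_{\mathsf{KL}}(\P_\lambda,\P_0)\longrightarrow\phi_{\RS}(\lambda):=\sup_{q\ge0}\Big\{\psi(\lambda q)-\frac{\lambda q^2}{4}\Big\}.
\]
The maximizer $q^*(\lambda)$ is unique for $\lambda$ in a set $\mathcal D$ with countable complement, and it is non-decreasing. The reconstruction threshold is $\lambda_c=\sup\{\lambda:q^*(\lambda)=0\}\le1$.

We need two further facts from \cite{lm}, valid for $\lambda\in\mathcal D$. The first is
\begin{equation}\label{mmse}
\E\big\|\E[x^*x^{*\top}/N\mid Y]\big\|_2^2\longrightarrow q^*(\lambda)^2 .
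\end{equation}
It comes from differentiating the previous limit, whose terms are convex in $\lambda$, so it holds whether or not the diagonal of $Y$ is observed. For the second, let $\langle\cdot\rangle$ average over independent replicas $x^{(l)}$ from the posterior given $(Y_{ij})_{i<j}$, and let $R_{l,l'}=x^{(l)}\cdot x^{(l')}/N$ with $x^{(*)}=x^*$. Then
\begin{equation}\label{overlap}
\E\big\langle (R_{1,2}^2-q^{*}(\lambda)^2)^2\big\rangle=\E\big\langle (R_{1,*}^2-q^{*}(\lambda)^2)^2\big\rangle\longrightarrow0 .
\end{equation}

\subsection{Ground states at fixed empirical distribution}
Let $J$ be uniform on $[n]=\{1,\dots,n\}$. Let $U$ be jointly distributed with $J$ and take values in a finite set $\U\subset\R^k$. Put $Q=\E UU^\top$. Choose a function $\ell:[n]\times\U\to\R$, numbers $0<y_0<\dots<y_{r-1}<\beta$, and $k\times k$ matrices $0=Q_0\preceq\dots\preceq Q_r$. With $z_l\sim\normal(0,Q_{l+1}-Q_l)$, define
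\[
\Phi_r(j,z)=\frac1\beta\log\sum_{u\in\U}e^{\beta(2z\cdot u-\ell(j,u))},\qquad
\Phi_l(j,z)=\frac1{y_l}\log\E e^{y_l\Phi_{l+1}(j,z+z_l)} .
\]
We set
\begin{equation}\label{parisi}
\G(U|J):=\inf\Big\{\E\Phi_0(J,0)+\E\ell(J,U)-\sum_{l<r}y_l\big(\|Q_{l+1}\|_2^2-\|Q_l\|_2^2\big)+\beta\|Q-Q_r\|_2^2\Big\},
\end{equation}
where the infimum is over $r\ge1$ and all the above choices. When $n=1$ we write $\G(U)$. This is the Parisi formula for the following problem. Call the empirical distribution of the pairs $(j_i,u_i)_{i\le N}$ the \emph{type} of $(j,u)$.

\begin{proposition}\label{p:ground}
Fix $n$ and $\U$. There is a continuous function $g$ on the probability measures on $[n]\times\U$ such that, uniformly over label vectors $j\in[n]^N$,
\[
\E\max_\nu\Big|\max\big\{B_u\cdot W:\ u\in\U^N,\ (j,u)\text{ has type }\nu\big\}-g(\nu)\Big|\longrightarrow0,
\]
where $\nu$ ranges over the attainable types. If $(J,U)\sim\nu$ and $J$ is uniform, then $g(\nu)=\G(U|J)$.
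\end{proposition}

The Appendix deduces this from the known free energy of vector spin glasses. Since labels add constraints, $\G(U|J)\le\G(U)$.

\subsection{The gap}
Call $(X,J,U)$ \emph{admissible} if $X\sim P_{\mathtt x}$, the pair $(J,U)$ is as above for some $n$ and $k$, $U$ is not identically zero, and $X$ and $U$ are independent given $J$. One may think of $J$ as a quantization of $X$. For $p\in[2,\infty]$ define
\begin{equation}\label{gap}
\Gamma_p(\lambda):=\sup_{(X,J,U)\text{ admissible}}\ \frac{\sqrt\lambda\,\big|\E[XU]\big|^2-\big(\G(U)-\G(U|J)\big)}{\big\|\E UU^\top\big\|_{p'}} .
\end{equation}
The numerator is the energy that a configuration gains by correlating with the spike, minus the noise energy that it gives up to do so. A constant $U$ gives the value $0$, and $|\E XU|^2\le\|\E UU^\top\|_\infty$. Hence $0\le\Gamma_\infty\le\Gamma_p\le\Gamma_2\le\sqrt\lambda$.

\section{The distance between the planted and null models}\label{s:main}

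Let $\mathcal B_N$ be the set of positive semidefinite matrices that are constant on the blocks of some partition of $[N]$ into at most $N^{1/3}$ classes. Our test statistic is
\begin{equation}\label{stat}
T_p(y):=\max\big\{B\cdot y-m(B):\ B\in\mathcal B_N,\ \|B\|_{p'}=1\big\}.
\end{equation}
It involves neither $P_{\mathtt x}$ nor $\lambda$. By H\"older's inequality it is $1$-Lipschitz for $\|\cdot\|_p$.

\begin{theorem}\label{t:distance}
Let $\lambda>0$ and $p\in[2,\infty]$.
\begin{enumerate}
\item[(i)] $T_p$ converges in probability to $0$ under $\P_0$, and to $\Gamma_p(\lambda)$ under $\P_\lambda$.
\item[(ii)] There are couplings of $Y\sim\P_\lambda$ and $Z\sim\P_0$ with $\|Y-Z\|_p\to\Gamma_p(\lambda)$ in $L^2$. Every sequence of couplings has $\|Y-Z\|_p\ge\Gamma_p(\lambda)-\oP$.
\end{enumerate}
In particular, the quadratic Wasserstein distance between $\P_\lambda$ and $\P_0$ on $(\Sym,\|\cdot\|_p)$ converges to $\Gamma_p(\lambda)$.
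\end{theorem}

The link between adversarial risk and optimal transport is well known \cite{bcm,pj}. The difficulty is to solve the transport problem for a measure that is neither a product nor rotation invariant. Earlier work on robustness in planted models includes efficient algorithms for sparse PCA under perturbations \cite{dkns}, algorithms for community detection that tolerate small corruptions near the spectral threshold \cite{ms,ddns}, and a proof that monotone adversaries shift the threshold of the sparse block model \cite{mpw}. We know of no earlier determination of the largest tolerable perturbation in~\eqref{model} for a non-Gaussian product prior.

\subsection{Limits of robust detection and estimation}
An \emph{adversary of budget $\epsilon$} replaces $Y$ by a possibly random $\widetilde Y\in\Sym$ with $\|\widetilde Y-Y\|_p\le\epsilon$. It acts under both hypotheses and knows which one holds. Under the alternative it may also know $x^*$.

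\paragraph{Robust detection.} Let $\err^*_p(\lambda,\epsilon)$ be the infimum over tests of the supremum over adversaries of the sum of the Type-I and Type-II errors.

\begin{corollary}\label{c:detection}
For all $\lambda>0$, $\epsilon\ge0$ and $p\in[2,\infty]$,
\[
\lim_{N\to\infty}\err^*_p(\lambda,\epsilon)=\begin{cases}0&\text{if }2\epsilon<\Gamma_p(\lambda),\\ 1&\text{if }2\epsilon>\Gamma_p(\lambda).\end{cases}
\]
In the first case, the test that rejects the null when $T_p(\widetilde Y)>\epsilon+N^{-1/7}$ has vanishing error.
\end{corollary}

\begin{proof}
The adversary changes $T_p$ by at most $\epsilon$. The first case follows from Theorem~\ref{t:distance}(i) and the rate in Lemma~\ref{l:null} below. In the second case, the adversary completes the matrix it is given to a pair $(Y,Z)$ with the law in Theorem~\ref{t:distance}(ii), and outputs $(Y+Z)/2$. This is within budget with probability tending to one, and its law is the same under both hypotheses.
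\end{proof}

If the two hypotheses have different budgets, the same proof applies with their sum in place of $2\epsilon$.

\paragraph{Robust estimation.} The adversary can also mislead an estimator by planting decoys. In operator norm the threshold is nevertheless the same.

\begin{theorem}\label{t:estimation}
Let $p=\infty$ and $\lambda>0$.
\begin{enumerate}
\item[(i)] If $2\epsilon<\Gamma_\infty(\lambda)$, there is a randomized estimator $\hat v(\widetilde Y)$ of unit norm such that, against any adversaries of budget $\epsilon$,
\[
\liminf_{N\to\infty}\frac1N\E(\hat v\cdot x^*)^2\ge\frac{\Gamma_\infty(\lambda)-2\epsilon}{\sqrt\lambda}.
\]
\item[(ii)] If $2\epsilon>\Gamma_\infty(\lambda)$ and $P_{\mathtt x}$ is symmetric, there are adversaries of budget $\epsilon$ against which every estimator of unit norm has $\E(\hat v\cdot x^*)^2/N\to0$.
\end{enumerate}
\end{theorem}

\subsection{The size of the gap}
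Write $\mathsf W_2$ for the quadratic Wasserstein distance on $\R$.

\begin{theorem}\label{t:bounds}
Let $\lambda>0$ and $p\in[2,\infty]$.
\begin{enumerate}
\item[(a)] $\displaystyle\sup_{0<s\le\sqrt\lambda,\ s^2\in\mathcal D}q^*(s^2)(\sqrt\lambda-s)\ \le\ \Gamma_p(\lambda)\ \le\ \int_0^{\sqrt\lambda}q^*(s^2)\,\rmd s$.
\item[(b)] If $\lambda>1$ and $\mu_\lambda$ is the law of $\sqrt{1-1/\lambda}\,X+z/\sqrt\lambda$, then
\[
\Gamma_p(\lambda)\ge\sqrt\lambda+\frac1{\sqrt\lambda}-2+\mathsf W_2\big(\mu_\lambda,\normal(0,1)\big)^2 .
\]
\item[(c)] If $P_{\mathtt x}$ has finite support and Shannon entropy $\mathsf H$, then
\[
\sqrt\lambda-\G(X)\le\Gamma_p(\lambda)\le\big(\lambda-2\sqrt\lambda\,\G(X)+4\mathsf H\big)^{1/2}.
\]
\end{enumerate}
\end{theorem}

By (a), $\Gamma_p(\lambda)>0$ if and only if $\lambda>\lambda_c$. So detection tolerates a perturbation of constant size as soon as it is possible at all, even when $\lambda<1$ and the spectrum shows no outlier. If $q^*$ jumps to a value $q_c>0$ at $\lambda_c$, as it does for sufficiently sparse priors, the two sides of (a) agree to first order:
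\[
\Gamma_p(\lambda)\sim q_c\big(\sqrt\lambda-\sqrt{\lambda_c}\big)\qquad\text{as }\lambda\downarrow\lambda_c .
\]

Since $X$ is bounded, $\mu_\lambda$ is not Gaussian. By (a) and (b), the gap therefore strictly exceeds the spectral gap at every $\lambda>\lambda_c$. Thus the top eigenvalue is never the most robust test, even for priors for which it attains $\lambda_c$.

For the Rademacher prior, $\G(X)=2\mathsf P_*$, where $\mathsf P_*\approx0.7632$ is the ground state energy of the Sherrington--Kirkpatrick (SK) model. Indeed, by sign symmetry the SK ground state has magnetization $o(1)$. Part (c) then gives
\[
\Gamma_p(\lambda)=\sqrt\lambda-2\mathsf P_*+O(\lambda^{-1/2})\qquad\text{as }\lambda\to\infty .
\]
The constant $\mathsf P_*$ requires infinitely many steps of replica symmetry breaking \cite{acz}. This explains why a Parisi functional appears in~\eqref{gap}.

\section{Convex potentials for Gaussian mixtures}\label{s:convex}

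Tests give lower bounds on the distance. For a matching upper bound we must understand the optimal coupling. We do this in a general setting.

Let $\gamma=\normal(0,\sigma^2\mathrm{Id})$ on a Euclidean space $\mathsf E$. Let $P$ be the law of $S+W$, where $S$ is a bounded random vector independent of $W\sim\gamma$, and let $\widehat S(y)=\E[S\mid S+W=y]$.

\begin{theorem}\label{t:convex}
Let $c:\mathsf E\to\R$ be convex, Lipschitz and $C^1$. There are a coupling of $Y\sim P$ and $Z\sim\gamma$ minimizing $\E c(Y-Z)$, and a convex function $f:\mathsf E\to\R$, with the following properties. Put $D=Y-Z$ and $A=\nabla c(D)$.
\begin{enumerate}
\item[(i)] $A=\nabla f(Z)$ almost surely.
\item[(ii)] $\E\big[\nabla\Psi(A)\cdot(\widehat S(Y)-D)\big]\ge0$ for every convex, Lipschitz, $C^1$ function $\Psi$.
\end{enumerate}
If a finite group of linear isometries preserves $c$ and the law of $S$, then $f$ and the coupling can be chosen invariant under it.
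\end{theorem}

For the quadratic cost, convexity of $f$ is a form of Caffarelli's contraction theorem \cite{caffarelli,gj}. Our proof of (i) follows the entropic proof of that theorem by Fathi, Gozlan and Prod'homme \cite{fgp}, arranged so that it uses only the convexity of the cost. Inequality (ii) is related to the estimates obtained by differentiating the Monge--Amp\`ere equation \cite{kolesnikov,dmsv}.

\begin{proof}
By scaling, assume $\sigma=1$. The density $\rho$ of $P$ satisfies $\nabla\log\rho(y)=\widehat S(y)-y$, and $\log\rho+|\cdot|^2/2$ is convex.

\emph{Step 1: a regularized coupling.} Fix $\tau>0$. Let $\mathcal F$ be the set of invariant functions $F$ such that $F(0)=0$, $\mathrm{Lip}(F)\le\mathrm{Lip}(c)/\tau$, and $F+|\cdot|^2/2$ is convex. This set is convex, and compact for locally uniform convergence. For $F\in\mathcal F$ define
\begin{align*}
F^\flat(y)&=-\log\int e^{-F(z)-c(y-z)/\tau}\gamma(\rmd z),\\
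F^\sharp(z)&=\log\int e^{F^\flat(y)-c(y-z)/\tau}\rho(y)\,\rmd y=\log\int e^{F^\flat(z+v)-c(v)/\tau}\rho(z+v)\,\rmd v .
\end{align*}
Both functions are invariant, $C^1$, and $\mathrm{Lip}(c)/\tau$-Lipschitz. The function $F(z)+|z|^2/2+c(y-z)/\tau$ is jointly convex, so $F^\flat$ is convex by Pr\'ekopa's theorem. Hence, for each $v$, the last integrand multiplied by $e^{|z|^2/2}$ is log-convex in $z$. By H\"older's inequality, $F^\sharp+|\cdot|^2/2$ is convex.

So $F\mapsto F^\sharp-F^\sharp(0)$ maps $\mathcal F$ to itself. It is continuous by dominated convergence, and has a fixed point $F$ by the Schauder--Tychonoff theorem. The measure
\[
\Pi_\tau(\rmd y,\rmd z)=e^{F^\flat(y)-F(z)-c(y-z)/\tau}P(\rmd y)\gamma(\rmd z)
\]
has marginals $P$ and $e^{F^\sharp(0)}\gamma$. Thus $F^\sharp(0)=0$, and $\Pi_\tau$ is an invariant coupling.

\emph{Step 2: the inequality.} Work under $\Pi_\tau$. Differentiating the two integrals, written in the variable $v=y-z$, gives
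\[
\nabla F^\flat(Y)=\E[\nabla F(Z)+Z\mid Y],\qquad \nabla F(Z)=\E[\nabla F^\flat(Y)+\widehat S(Y)-Y\mid Z].
\]
Let $f_\tau=\tau(F+|\cdot|^2/2)$, which is convex. Put $A_\tau=\nabla f_\tau(Z)$ and $\bar A_\tau=\E[A_\tau\mid Y]$. The two identities combine into
\[
\tau\E[\widehat S(Y)-D\mid Z]=A_\tau-\E[\bar A_\tau\mid Z].
\]
By convexity of $\Psi$ and then Jensen's inequality,
\begin{equation}\label{ineqtau}
\tau\E\big[\nabla\Psi(A_\tau)\cdot(\widehat S(Y)-D)\big]=\E\big[\nabla\Psi(A_\tau)\cdot(A_\tau-\bar A_\tau)\big]\ge\E\Psi(A_\tau)-\E\Psi(\bar A_\tau)\ge0 .
\end{equation}

\emph{Step 3: the limit $\tau\to0$.} Along a subsequence, $\Pi_\tau$ converges weakly to an invariant coupling $\Pi$, and $f_\tau$ converges locally uniformly to an invariant convex Lipschitz function $f$.

Under $\Pi_\tau$ and given $Y$, the density of $Z$ is proportional to $e^{-V/\tau}$, where $V=f_\tau+c(Y-\cdot)$ is convex. If $z_0$ minimizes $V$, convexity and integration by parts give
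\[
\E[V(Z)-V(z_0)\mid Y]\le\E[\nabla V(Z)\cdot(Z-z_0)\mid Y]=\tau\dim\mathsf E .
\]
Hence $\E[1\wedge(V(Z)-V(z))_+]\to0$ for each fixed $z$. Passing to the limit for a countable dense set of points $z$, we find that $\Pi$-almost surely $Z$ minimizes $f+c(Y-\cdot)$. This proves (i), since $f$ is differentiable almost everywhere. It also proves optimality: every coupling has cost at least $\E\inf_z\{f(z)+c(Y-z)\}-\E f(Z)$, and $\Pi$ attains this value.

Finally, $\nabla f_\tau\to\nabla f$ almost everywhere by convexity. So $\nabla\Psi(\nabla f_\tau)\to\nabla\Psi(\nabla f)$ in $L^2(\gamma)$. As the marginals are fixed, weak convergence implies convergence of $\E[a(Z)b(Y)]$ for all square-integrable $a,b$. We may therefore divide~\eqref{ineqtau} by $\tau$ and pass to the limit, which gives (ii).
\end{proof}

In the spiked model, inequality (ii) acts as a maximum principle. It forces the displacement $D$ to inherit the positivity and the boundedness of the spike.

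\begin{lemma}\label{l:psd}
Let $2\le p<\infty$. There are a coupling of $Y\sim\P_\lambda$ and $Z\sim\P_0$, and a convex function $f$ on $\Sym$, such that $D=Y-Z$ satisfies almost surely
\[
0\preceq D\preceq\Lambda I,\qquad D^{p-1}=\nabla f(Z),\qquad (D^{p-1})_{ii}\le\Lambda^{p-1}/N\quad\text{for all }i.
\]
The coupling and $f$ are invariant under permutations. If $P_{\mathtt x}$ is symmetric, they are also invariant under conjugation by diagonal sign matrices.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{t:convex} with $S=\theta x^*x^{*\top}/N$ and $c(D)=\tr h(D)$, where $h'(t)=\mathrm{sign}(t)\,(|t|\wedge2\Lambda)^{p-1}$. Then $A=h'(D)$. Note that $0\preceq\widehat S\preceq\Lambda I$ and $\widehat S_{ii}\le\Lambda/N$. Let $\varphi:\R\to\R$ be convex, Lipschitz and $C^1$, with $\varphi'$ negative on $(-\infty,0)$, zero on $[0,\Lambda^{p-1}]$, and positive beyond.

First take $\Psi(A)=\tr\varphi(A)$. If $(d_l,e_l)$ are the eigenpairs of $D$, inequality (ii) reads
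\[
\E\sum_l\varphi'(h'(d_l))\,\big(e_l^\top\widehat Se_l-d_l\big)\ge0 .
\]
Each term is zero if $d_l\in[0,\Lambda]$ and strictly negative otherwise. Hence $0\preceq D\preceq\Lambda I$, and $A=D^{p-1}\preceq\Lambda^{p-2}D$.

Next take $\Psi(A)=\varphi(NA_{ii})$, which gives $\E[\varphi'(NA_{ii})(\widehat S_{ii}-D_{ii})]\ge0$. If $NA_{ii}>\Lambda^{p-1}$, then $D_{ii}>\Lambda/N\ge\widehat S_{ii}$ and the integrand is strictly negative. Otherwise it is zero. The last claim follows.
\end{proof}

Since $\tr D=\tr Y-\tr Z$, this coupling also satisfies
\begin{equation}\label{trace}
\E\tr D=\theta,\qquad\E(\tr D)^2\le K,\qquad\|D\|_2^2\le\Lambda\tr D,
\end{equation}
with $K$ independent of $p$.

\section{Proof of the distance formula}\label{s:distance}

We now prove Theorem~\ref{t:distance}. A gradient of a permutation-invariant convex function at $Z$ maximizes the inner product with $Z$ over its own permutations. By Lemma~\ref{l:psd}, $A=D^{p-1}$ is therefore a ground state of $Z$, and the scan over $A$ separates $Y$ from $Z$ by at least $A\cdot D=\|D\|_p^p$. The obstacle is that $A$ depends on the data and may have full rank. We show that it can be replaced by a matrix $B_u$ with $u$ taking finitely many values, for which Proposition~\ref{p:ground} applies.

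\subsection{Scan statistics under the two hypotheses}

\begin{lemma}\label{l:null}
With probability tending to one, $|M_B(W)-m(B)|\le N^{-1/7}\|B\|_{p'}$ for all $B\in\mathcal B_N$. In particular $|T_p(W)|\le N^{-1/7}$.
\end{lemma}

\begin{proof}
Let $a=\lfloor N^{1/3}\rfloor$ and normalize $\|B\|_{p'}=1$. Then $\|B\|_2\le1$, so~\eqref{conc} applies to $M_B$ with $\ell=1$. Up to permutation there are at most $(N+1)^a$ partitions. For each, the block matrices form a space of dimension at most $a^2$. So the normalized $B$ have a $1/N$-net for $\|\cdot\|_{p'}$ of size at most $(3N)^{a^2}$.

Block matrices have rank at most $a$. Passing to the net therefore changes $M_B(W)-m(B)$ by at most $(a/N)(\|W\|_\infty+\E\|W\|_\infty)$. A union bound concludes, since $a^2\log N=o(N^{5/7})$. For the last claim, note that $T_p(W)$ is the maximum of $M_B(W)-m(B)$ over the normalized $B$.
\end{proof}

\begin{lemma}\label{l:planted}
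Let $Y\sim\P_\lambda$ and $t\in[2,\infty]$. Then $T_t(Y)\ge\Gamma_t(\lambda)-\oP$. Moreover, for every finite $\U\subset\R^k$,
\begin{equation}\label{uniform}
\max_{u\in\U^N}\big\{B_u\cdot Y-m(B_u)-\Gamma_t(\lambda)\|B_u\|_{t'}\big\}\le\oP .
\end{equation}
\end{lemma}

\begin{proof}
We use the identities
\[
B_u\cdot Y=\theta\Big|\frac1N\sum_ix_i^*u_i\Big|^2+B_u\cdot W,\qquad\|B_u\|_{t'}=\Big\|\frac1N\sum_iu_iu_i^\top\Big\|_{t'} .
\]
By Proposition~\ref{p:ground} with $n=1$, $m(B_u)$ equals $\G$ of the type of $u$, up to a uniform $o(1)$.

Fix an admissible $(X,J,U)$. Draw labels $J_i$, independently of $W$, so that the pairs $(x_i^*,J_i)$ are i.i.d.\ copies of $(X,J)$. As a function of the labels, choose an attainable type that converges to the law of $(J,U)$. Let $u$ maximize $B_u\cdot W$ at this type, so that $B_u\cdot W\to\G(U|J)$. Given the labels, $u$ is independent of $x^*$. Hence $N^{-1}\sum x_i^*u_i\to\E[\E[X|J]\,U]=\E[XU]$ in probability. Since $B_u\in\mathcal B_N$ for large $N$, $T_t(Y)$ is at least the ratio in~\eqref{gap}, up to $\oP$. This proves the first claim.

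For~\eqref{uniform}, fix $n$. Write $X$ as the quantile function of a uniform variable $V$ on $(0,1)$, and let $J=\lceil nV\rceil$. Then $\E(X-\E[X|J])^2\le4\kappa^2/n$. Draw the labels as before. Given $u\in\U^N$, let $U$ have, conditionally on $(X,J)$, the empirical law of $\{u_i:J_i=J\}$. The law of $(J,U)$ is within $\oP$ of the type of $(J_i,u_i)_{i\le N}$. By Proposition~\ref{p:ground} and the Cauchy--Schwarz inequality, uniformly in $u$,
\[
B_u\cdot Y-m(B_u)\le\theta|\E XU|^2+\G(U|J)-\G(U)+Kn^{-1/2}+\oP .
\]
By~\eqref{gap}, the right side is at most $\Gamma_t\|B_u\|_{t'}+Kn^{-1/2}+\oP$. Here $K$ does not depend on $n$, which is arbitrary.
\end{proof}

\subsection{Reduction to finite rank}
Fix $b>0$ and $\eta\in(0,1)$, and an integer $k_0$ with $\log k_0\ge\eta^{-2}\log(3/\eta)$. For $k\le k_0$, let $\U_k$ be an $\eta b$-net of the ball of radius $b$ in $\R^k$, with $|\U_k|\le(3/\eta)^k$. A \emph{compression} of $A\in\Sym$ is a decomposition, for some $k\le k_0$,
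\begin{equation}\label{compress}
A=B_u+C+C',\qquad u\in\U_k^N,\qquad\|C\|_2\le\delta_k:=\frac{\eta b^2}{\sqrt{k\log(3/\eta)}},\qquad\|C'\|_1\le2\eta b^2 .
\end{equation}

\begin{lemma}\label{l:compress}
Let $N\ge k_0$. If $A\succeq0$ and $A_{ii}\le b^2/N$ for all $i$, then $A$ has a compression with $0\preceq B_u+C'\preceq A$.
\end{lemma}

\begin{proof}
The eigenvalues $a_1\ge a_2\ge\cdots$ of $A$ sum to at most $b^2$. Since $\sum_{k\le k_0}1/k\ge\log k_0$, some $k\le k_0$ has $ka_k\le b^2/\log k_0$. Write the part of $A$ on its top $k$ eigenvectors as $B_v$ with $v\in(\R^k)^N$, and let $C=A-B_v$. Then $\|C\|_2^2\le a_kb^2\le\delta_k^2$. Since $B_v\preceq A$, we have $|v_i|\le b$. Round each $v_i$ to $u_i\in\U_k$. Viewing $u,v$ as $N\times k$ matrices, $C'=B_v-B_u$ satisfies $\|C'\|_1\le\|v-u\|_2(\|v\|_2+\|u\|_2)/N\le2\eta b^2$.
\end{proof}

The term $C\cdot W$ need not be small, because $C$ may have trace of order one. The next lemma shows that its best possible contribution is nearly the same for every permutation of $u$.

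\begin{lemma}\label{l:nearmax}
For each $N$, let $f:\Sym\to\R$ be convex and permutation invariant, and let $W\sim\P_0$. With probability tending to one, the following holds. For every $y$ with $\|y-W\|_2\le\Lambda$, every subgradient $A$ of $f$ at $y$, and every compression of $A$,
\[
B_u\cdot y\ge M_{B_u}(y)-6(3+\Lambda)b^2\eta .
\]
\end{lemma}

\begin{proof}
Let $f^*$ be the convex conjugate of $f$. For $k\le k_0$ and $u\in\U_k^N$, set
\[
r_{k,u}(y)=\sup\big\{C\cdot y-f^*(B_u+C+C'):\ \|C\|_2\le\delta_k,\ \|C'\|_1\le2\eta b^2\big\}.
\]
Discard the pairs $(k,u)$ for which this is identically $-\infty$. As $f^*\ge-f(0)$, the other functions are finite and $\delta_k$-Lipschitz. Since $f^*$ and $\P_0$ are permutation invariant, $\E r_{k,u}(W)$ does not change when $u$ is permuted.

By~\eqref{conc}, $r_{k,u}(W)$ deviates from its mean by more than $3\eta b^2$ with probability at most $2(3/\eta)^{-9kN/4}$. There are at most $(3/\eta)^{kN}$ choices of $u$. So with probability tending to one no such deviation occurs, and $\|W\|_\infty\le3$. Put $\omega=(3+\Lambda)b^2\eta$. On this event, for all $y$ as in the statement and all $k,u,C'$,
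\[
|r_{k,u}(y)-\E r_{k,u}(W)|\le\omega,\qquad|C'\cdot y|\le2\omega .
\]
Now take a compression of a subgradient $A$, and let $u'$ be a permutation of $u$. Fenchel's inequality and its equality case give
\[
B_{u'}\cdot y+r_{k,u'}(y)-2\omega\ \le\ f(y)=A\cdot y-f^*(A)\ \le\ B_u\cdot y+r_{k,u}(y)+2\omega .
\]
Since $|r_{k,u}(y)-r_{k,u'}(y)|\le2\omega$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t:distance}}
Lemma~\ref{l:null} gives the null case of (i). By Lemmas~\ref{l:null} and~\ref{l:planted}, every coupling satisfies
\begin{equation}\label{sandwich}
\Gamma_p-\oP\le T_p(Y)\le\|Y-Z\|_p+\oP .
\end{equation}
It remains to find couplings for which these inequalities are tight.

Let $p<\infty$ and take the coupling of Lemma~\ref{l:psd}. Apply Lemma~\ref{l:compress} to $A=D^{p-1}$ with $b^2=\Lambda^{p-1}$, and apply Lemma~\ref{l:nearmax} with $y=W=Z$. With probability tending to one,
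\begin{align*}
\tr D^p=A\cdot D&\le B_u\cdot Y-B_u\cdot Z+\eta b^2\|D\|_2+2\eta b^2\Lambda\\
&\le B_u\cdot Y-M_{B_u}(Z)+K\eta(1+\|D\|_2),
\end{align*}
where $K$ does not depend on $\eta$. Lemma~\ref{l:null} and~\eqref{uniform} hold uniformly in $u$, and each concerns only one marginal of the coupling. They give
\[
B_u\cdot Y-M_{B_u}(Z)\le\Gamma_t\|B_u\|_{t'}+\oP\qquad\text{for every }t\in[2,\infty].
\]
Also $\|B_u\|_{t'}\le\|A\|_{t'}+2\eta b^2$, and $\|D\|_2$ is tight by~\eqref{trace}. Since $\eta$ is arbitrary,
\begin{equation}\label{key}
\|D\|_p^p\le\Gamma_t\,\|D^{p-1}\|_{t'}+\oP .
\end{equation}
For $t=p$ we have $\|D^{p-1}\|_{p'}=\|D\|_p^{p-1}$, so $\|D\|_p\le\Gamma_p+\oP$. By~\eqref{sandwich}, both $T_p(Y)$ and $\|D\|_p$ converge to $\Gamma_p$ in probability. By~\eqref{trace}, $\E\|D\|_p^4$ is bounded, so $\|D\|_p$ converges in $L^2$ as well.

To reach the operator norm, take $t=\infty$ in~\eqref{key}. H\"older's inequality gives
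\[
\tr D^{p-1}\le(\tr D)^{1/(p-1)}(\tr D^p)^{(p-2)/(p-1)} .
\]
Moreover $\tr D\le2\theta$ with probability at least $1/2$, and $\|D\|_p\to\Gamma_p$. We obtain
\begin{equation}\label{plimit}
\Gamma_\infty\le\Gamma_p\le\Gamma_\infty^{1-1/p}(2\theta)^{1/p}.
\end{equation}
So $\Gamma_p\to\Gamma_\infty$ as $p\to\infty$. Since $\|D\|_\infty\le\|D\|_p$, the couplings with $p=p_N\to\infty$ slowly enough satisfy $\|D\|_\infty\le\Gamma_\infty+\oP$. We conclude as before from~\eqref{sandwich} and~\eqref{trace}. \qed

\section{Proof of the estimation threshold}\label{s:estimation}

\subsection{Estimation below the threshold}
Let $\widehat B$ attain the maximum in $T_\infty(\widetilde Y)$, so that $\widehat B\succeq0$ and $\tr\widehat B=1$. Then
\[
T_\infty(Y)-\epsilon\le\widehat B\cdot\widetilde Y-m(\widehat B)\le T_\infty(W)+\frac\theta Nx^{*\top}\widehat Bx^*+\epsilon .
\]
By Theorem~\ref{t:distance}, $x^{*\top}\widehat Bx^*/N\ge(\Gamma_\infty-2\epsilon)/\theta-\oP$. Draw $\hat v$ from an orthonormal eigenbasis of $\widehat B$, with probabilities equal to the eigenvalues. This proves Theorem~\ref{t:estimation}(i).

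\subsection{Impossibility above the threshold}
The matrix $Z$ is distributed as noise, but it may still determine $x^*$. We show that a little fresh noise destroys this information.

By~\eqref{plimit}, we can choose $p<\infty$ and $\delta\in(0,1)$ with $\Gamma_p/2+6\delta<\epsilon$. Given $Y$, the adversary draws $Z$ from the coupling of Lemma~\ref{l:psd}, and an independent $Z'\sim\P_0$. It forms
\[
Z_\delta=\sqrt{1-\delta^2}\,Z+\delta Z',\qquad\widetilde Y=Z_\delta+\tfrac12\Gamma_pI .
\]
Since $0\preceq Y-Z\preceq(\Gamma_p+\oP)I$, this output is within budget with probability tending to one. Otherwise the adversary outputs $Y$. Let $\Sigma=\E[x^*x^{*\top}\mid Z_\delta]$. This matrix is positive semidefinite, with entries bounded by $\kappa^2$. Every estimator has $\E(\hat v\cdot x^*)^2/N\le\E\|\Sigma\|_\infty/N+o(1)$, and $\|\Sigma\|_\infty^3\le\tr\Sigma^3$. By exchangeability it suffices to prove that
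\begin{equation}\label{triangle}
\E[\Sigma_{12}\Sigma_{23}\Sigma_{31}]\longrightarrow0 .
\end{equation}

Let $(h_\alpha)$ be the orthonormal Hermite basis of $L^2(\P_0)$, indexed by multigraphs with loops on $[N]$. Write $|\alpha|$ for the number of edges and $v(\alpha)$ for the number of non-isolated vertices. The coefficient of $h_\alpha$ in $\Sigma_{12}$ is $(1-\delta^2)^{|\alpha|/2}\E[x_1^*x_2^*h_\alpha(Z)]$. So the projection $\Sigma_{12}^{\le d}$ on degrees at most $d$ is within $\kappa^2(1-\delta^2)^{d/2}$ of $\Sigma_{12}$ in $L^2$. By hypercontractivity, $\Sigma_{12}^{\le d}\Sigma_{23}^{\le d}$ has $L^2$ norm at most $3^d\kappa^4$. Replacing the factors one at a time gives
\[
\Big|\E[\Sigma_{12}\Sigma_{23}\Sigma_{31}]-\E\big[\Sigma_{12}^{\le d}\Sigma_{23}^{\le d}\Sigma_{31}^{\le d'}\big]\Big|\le2\kappa^6(1-\delta^2)^{d/2}+3^d\kappa^6(1-\delta^2)^{d'/2}.
\]
It is thus enough to show that the truncated expectation tends to zero for fixed $d,d'$.

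The law of $(x^*,Z)$ is invariant under signed permutations, and this has two consequences. First, by sign symmetry the coefficient of $h_\alpha$ in $\Sigma_{12}$ vanishes unless $1$ and $2$ are exactly the vertices of odd degree. In that case $\alpha$ contains a path from $1$ to $2$. Second, by permutation symmetry at least $\binom{N-2}{v(\alpha)-2}$ multigraphs share this coefficient. By Parseval's identity it is $O(N^{1-v(\alpha)/2})$.

Consider multigraphs $\alpha_{12},\alpha_{23},\alpha_{31}$ that appear in the three factors and satisfy $\E[h_{\alpha_{12}}h_{\alpha_{23}}h_{\alpha_{31}}]\ne0$. Every edge of their union, hence every vertex, belongs to at least two of them. Follow a path from $1$ to $2$ in $\alpha_{12}$. It starts at a vertex of $\alpha_{31}$, ends at a vertex of $\alpha_{23}$, and each of its edges lies in one of these two. So some vertex belongs to all three multigraphs. If the union has $v$ vertices, then
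\[
v(\alpha_{12})+v(\alpha_{23})+v(\alpha_{31})\ge2v+1 ,
\]
and the product of the three coefficients is $O(N^{5/2-v})$. There are $O(N^{v-3})$ such triples, and both $v$ and the Hermite expectations are bounded. The total is $O(N^{-1/2})$. This proves~\eqref{triangle} and Theorem~\ref{t:estimation}(ii). \qed

\section{Proof of the bounds on the gap}\label{s:bounds}

To prove Theorem~\ref{t:bounds}, it suffices to bound $\Gamma_2$ from above and $\Gamma_\infty$ from below.

\subsection{The replica-symmetric bounds}
Let $Y_s=s\,x^*x^{*\top}/N+W$. The laws of $Y_s$ solve the continuity equation with velocity field $v_s(y)=\E[x^*x^{*\top}/N\mid Y_s=y]$. The quadratic Wasserstein distance between the endpoints is at most the length $\int_0^\theta(\E\|v_s(Y_s)\|_2^2)^{1/2}\rmd s$ of this curve \cite[Theorem 8.3.1]{ags}. Theorem~\ref{t:distance}, \eqref{mmse} and dominated convergence give the upper bound in (a).

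For the lower bound, fix $s\in(0,\theta]$ with $s^2\in\mathcal D$ and $q:=q^*(s^2)>0$. The rescaled log-likelihood ratio of the off-diagonal entries is
\[
f(y)=\frac2{sN}\log\int\exp\Big(\sum_{i<j}s\,y_{ij}x_ix_j-\frac{s^2}{2N}x_i^2x_j^2\Big)\rmd P_{\mathtt x}^{\otimes N}(x).
\]
It is convex and permutation invariant. Its gradient at $Y_s$ is the matrix $\Sigma=\langle xx^\top\rangle/N$ with the diagonal removed.

We claim that $\Sigma$ is nearly of rank one. By~\eqref{overlap}, $\tr\Sigma^2=\langle R_{1,2}^2\rangle\to q^2$ in probability. Let $\mathcal T=\langle x^{\otimes4}\rangle/N^2$. Jensen's inequality gives $\mathcal T\cdot(\Sigma\otimes\Sigma)\ge(\tr\Sigma^2)^2$, so
\[
|\mathcal T-\Sigma\otimes\Sigma|^2\le\langle R_{1,2}^4\rangle-\langle R_{1,2}^2\rangle^2=\oP .
\]
Since $\mathcal T$ is symmetric in its four indices, it follows that
\[
2(\tr\Sigma^2)^2-2\tr\Sigma^4=\sum_{i,j,k,l}(\Sigma_{ij}\Sigma_{kl}-\Sigma_{ik}\Sigma_{jl})^2=\oP .
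\]
Hence the top eigenvalue of $\Sigma$ tends to $q$, and the rest of $\Sigma$ has Frobenius norm $\oP$.

The diagonal entries of $\Sigma$ are at most $\kappa^2/N$. Round the top eigenvector as in Lemma~\ref{l:compress}, with $b=\kappa$ and $k=1$. With probability tending to one, this gives a compression of $\nabla f(Y_s)$ such that
\[
\tr B_u=q+O(\eta),\qquad\frac1Nx^{*\top}B_ux^*=\langle R_{1,*}^2\rangle+O(\eta)=q^2+O(\eta).
\]
Lemma~\ref{l:nearmax} applies at $y=Y_s$. Also $M_{B_u}(Y_s)\ge M_{B_u}(W)$, because $B_u\succeq0$. Therefore
\[
B_u\cdot Y_\theta=B_u\cdot Y_s+\frac{\theta-s}Nx^{*\top}B_ux^*\ge M_{B_u}(W)+(\theta-s)q^2-O(\eta).
\]
Lemma~\ref{l:null} and~\eqref{uniform} now give $\Gamma_\infty\,q\ge(\theta-s)q^2-O(\eta)$. Letting $\eta\to0$ proves (a).

\subsection{Comparison with the spectrum}
For unit vectors $w,w'$ and $\xi\sim\normal(0,I_N/N)$,
\[
\E(w^\top Ww-w'^\top Ww')^2=\frac4N\big(1-(w\cdot w')^2\big)\le\E(2\xi\cdot w-2\xi\cdot w')^2 .
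\]
The Sudakov--Fernique inequality gives $m(ww^\top)\le2\E\max_\pi\sum_i\xi_iw_{\pi(i)}$. The right side equals $2-\mathsf W_2(\mu,\normal(0,1))^2+o(1)$ uniformly in $w$, where $\mu$ is the empirical law of $\sqrt Nw$.

For $\lambda>1$, the top eigenvalue of $Y$ tends to $\theta+1/\theta$, and a suitably signed top eigenvector $v$ has $v\cdot x^*/\sqrt N\to\sqrt{1-1/\lambda}$ \cite{bgn}. Given $x^*$, the component of $v$ orthogonal to $x^*$ has a uniformly distributed direction. So the empirical law of $\sqrt Nv$ tends to $\mu_\lambda$ in $\mathsf W_2$. Rounding $v$ gives a unit vector $w$ with at most $N^{1/3}$ distinct entries and $|w-v|=\oP$. Taking $B=ww^\top$ in $T_\infty(Y)$ proves (b).

\subsection{High signal strength}
Let $P_{\mathtt x}$ have finite support. Taking $B=x^*x^{*\top}/|x^*|^2$ in $T_\infty(Y)$ gives $\Gamma_\infty\ge\theta-\G(X)$.

For the upper bound we hide the spike in a ground state. Draw $Z\sim\P_0$ and, independently, the type of $N$ samples from $P_{\mathtt x}$. Let $x^*$ be a uniformly chosen maximizer of $x^\top Zx$ among the vectors of this type. By exchangeability $x^*\sim P_{\mathtt x}^{\otimes N}$, and Proposition~\ref{p:ground} gives $\E x^{*\top}Zx^*/N\to\G(X)$.

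The mutual information between $x^*$ and $Z$ is at most $N\mathsf H$. Talagrand's inequality \cite{tal96} bounds the squared Wasserstein distance of a law from $\P_0$ by $4/N$ times its KL divergence from $\P_0$. Applied conditionally on $x^*$, it yields $W\sim\P_0$, independent of $x^*$, with $\E\|W-Z\|_2^2\le4\mathsf H$. Then $Y=\theta x^*x^{*\top}/N+W$ has law $\P_\lambda$, and expanding the square gives
\[
\E\|Y-Z\|_2^2\le\lambda-2\theta\,\G(X)+4\mathsf H+o(1).
\]
Theorem~\ref{t:distance}(ii) completes the proof of (c). \qed

\section{Conclusion}

We have computed the limiting Wasserstein distance between the spiked Wigner model and pure noise. It gives the exact perturbation size at which detection fails and, in operator norm for symmetric priors, the size at which estimation fails. A single scan test is optimal for all priors and signal strengths.

Several questions remain. Formula~\eqref{gap} is a supremum over spins of all dimensions $k$, and we do not know when $k=1$ suffices. We expect Theorem~\ref{t:estimation}(ii) to hold without symmetry of the prior, but have not proved it. The statistic $T_p$ requires an exhaustive search, and the largest perturbation that an efficient test can tolerate is unknown. Finally, Theorem~\ref{t:convex} applies to any bounded signal in Gaussian noise, and it would be of interest to derive from it the robust limits of rectangular and tensor models.

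\appendix
\section{Proof of Proposition~\ref{p:ground}}

Let $H(u)=N\,B_u\cdot W$ and $R(u,u')=N^{-1}\sum_iu_iu_i'^\top$. Then $\E H(u)H(u')=2N\|R(u,u')\|_2^2$. For $\beta>0$ and an attainable type $\nu$, let
\[
\phi_N(\nu)=\frac1N\E\log\sum_{u:\,(j,u)\text{ has type }\nu}\exp\big(\beta H(u)-N\beta^2\|R(u,u)\|_2^2\big).
\]
This depends on $j$ only through $\nu$. In the sum, $R(u,u)$ equals $Q:=\int uu^\top\rmd\nu$.

\paragraph{Existence of the limit.} Changing or deleting $\delta N$ sites changes $H$ by at most $K\sqrt\delta\,N\|W\|_\infty$, and there are at most $e^{K\sqrt\delta N}$ ways to do so. Hence $|\phi_N(\nu)-\phi_{N'}(\nu')|\le K\sqrt\delta+o(1)$ whenever $|N/N'-1|+\|\nu-\nu'\|_{\mathsf{TV}}\le\delta$.

Next let $N=N_1+N_2$ and $N\nu=N_1\nu_1+N_2\nu_2$. Restrict the sum to configurations with types $\nu_1,\nu_2$ on two groups of sites. Following Guerra and Toninelli \cite{gt}, interpolate from the sum of two independent Hamiltonians on these groups to $H$, always subtracting half the variance of the exponent. By Gaussian integration by parts, the derivative of the expected log-partition function is the average over two replicas of
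\[
\beta^2\big(N_1\|R^{(1)}\|_2^2+N_2\|R^{(2)}\|_2^2-N\|R\|_2^2\big)\ge0,
\]
where $R^{(1)},R^{(2)}$ are the overlaps within the groups. So $N\phi_N(\nu)\ge N_1\phi_{N_1}(\nu_1)+N_2\phi_{N_2}(\nu_2)$.

By Fekete's lemma for rational $\nu$ and the continuity estimate, $\phi_N$ converges uniformly to a continuous function $\phi^\beta$. It is concave by the last inequality. The expected maximum in Proposition~\ref{p:ground} lies below $\phi_N(\nu)/\beta+\beta\|Q\|_2^2$, by at most $\beta^{-1}\log|\U|$. It therefore converges uniformly to the continuous function
\begin{equation}\label{gdef}
g(\nu)=\inf_{\beta>0}\big\{\phi^\beta(\nu)/\beta+\beta\|Q\|_2^2\big\}.
\end{equation}
There are polynomially many types, so~\eqref{conc} gives the stated convergence.

\paragraph{Identification of the limit.} We use the Parisi formula for convex vector spin glasses \cite{chen,cm}, which extends \cite{guerra,tal06,panchenko}, in the following special case. Let $P_1$ be a nonzero finite measure with bounded support in $\R^d$. Let $\mathcal H_L$ be centered Gaussian fields on $(\R^d)^L$ with covariance $L\,\xi(L^{-1}\sum_i\sigma_i\sigma_i'^\top)$, where $\xi$ is a convex quadratic form. Then
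\begin{equation}\label{cited}
\lim_{L\to\infty}\frac1L\E\log\int e^{\mathcal H_L-\frac12\mathrm{Var}\,\mathcal H_L}\,\rmd P_1^{\otimes L}
=\inf\Big\{\Xi_0(0)+\frac12\xi(q_r)-\frac12\sum_{l<r}\zeta_l\big(\xi(q_{l+1})-\xi(q_l)\big)\Big\}.
\end{equation}
The infimum is over $r\ge1$, $0<\zeta_0<\dots<\zeta_{r-1}<1$ and $0=q_0\preceq\dots\preceq q_r$. Here
\[
\Xi_r(z)=\log\int e^{z\cdot\sigma-\frac12\sigma^\top\nabla\xi(q_r)\sigma}\rmd P_1(\sigma),\qquad\Xi_l(z)=\frac1{\zeta_l}\log\E e^{\zeta_l\Xi_{l+1}(z+z_l)},
\]
with $z_l\sim\normal(0,\nabla\xi(q_{l+1})-\nabla\xi(q_l))$.

Take $N=nL$, with each label used $L$ times. Group the sites into $L$ blocks, each containing one site of every label. A block is a spin $\sigma=(u^1,\dots,u^n)\in\R^{nk}$. Let $P_1$ give it the weight $\prod_je^{-\beta\ell(j,u^j)}$ on $\U^n$. The field $\beta H$ has $\xi(q)=2n\beta^2\|\bar q\|_2^2$, where $\bar q$ is the average of the $n$ diagonal $k\times k$ blocks of $q$. Thus $\nabla\xi(q)=4\beta^2I_n\otimes\bar q$. The right side of~\eqref{cited} depends on the path only through $Q_l=\bar q_l$, and the recursion splits into a sum over labels.

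The left side of~\eqref{cited} is $n\max_\nu\{\phi^\beta(\nu)-\beta\int\ell\,\rmd\nu\}$, where $\nu$ has uniform first marginal. Since $\phi^\beta$ is concave and continuous, we recover $\phi^\beta(\nu)$ by dividing by $n$, adding $\beta\int\ell\,\rmd\nu$, and taking the infimum over $\ell$. Now replace $\ell(j,u)$ by $\ell(j,u)-2\beta u^\top Q_ru$, rescale $z$ by $2\beta$, and set $y_l=\beta\zeta_l$. The result is
\[
\frac{\phi^\beta(\nu)}\beta=\inf\Big\{\E\Phi_0(J,0)+\E\ell(J,U)-\sum_{l<r}y_l\big(\|Q_{l+1}\|_2^2-\|Q_l\|_2^2\big)+\beta\|Q_r\|_2^2-2\beta\,Q_r\cdot Q\Big\}.
\]
Inserting this into~\eqref{gdef} gives~\eqref{parisi}. \qed

\end{document}
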